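\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\col}{\operatorname{col}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\calo}{\mathcal{O}}

\title{\LARGE\bf Exact Adaptive Observation of the Levitated Ball\\ Without Signal Injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the flux, position and momentum of the levitated ball, and of its unknown coil resistance, from current and voltage. The other parameters are known. Yi, Ortega, Siguerdidjane and Zhang solved this problem up to an error $\calo(\varepsilon)$ by injecting a probing signal of period $\varepsilon$. We remove both the probing signal and the error. For every motion with bounded voltage and state whose mean air gap stays away from zero, an explicit sixth-order observer converges exponentially from any initial estimate. It needs no prior bounds and works at standstill. Adding a linear filter and a convex minimization in four variables makes the estimate exact after a finite time, which necessarily depends on the motion. We also give a sensorless controller that, after two short start-up pulses and given an upper bound on the resistance, achieves exact regulation from any prescribed compact subset of the positive-flux domain of attraction of an exponentially stabilizing state feedback.
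\end{abstract}

\section{Introduction}
\label{sec1}

A magnetic levitation (MagLev) system needs position feedback, and the position sensor is among its most costly parts. Sensorless control replaces this sensor by an estimator driven by the coil current and voltage. The standard benchmark is the levitated ball. Designs based on the linearized model go back to \cite{VB}. The nonlinear problem is harder, because some inputs make distinct states indistinguishable.

One line of work avoids these inputs by signal injection \cite{COM}. The paper closest to ours is by Yi, Ortega, Siguerdidjane and Zhang \cite{YOSZ}; see also \cite{YOSMZ}. Its main result, \cite[Proposition 5]{YOSZ}, is an observer with seven states and delay lines that does not need the resistance. With a probing signal of period $\varepsilon$, the estimation error is ultimately $\calo(\varepsilon)$. The analysis assumes bounded signals, a persistently exciting (PE) current and a known lower bound on the air gap. The resulting sensorless controller is tested, but its stability is not proved. Higher-order demodulation \cite{SUR} reduces the residual error of injection methods without eliminating it.

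A second line of work gives exact convergence without injection, but assumes that the motion excites a certain regressor. The observer of \cite{BPOV} uses the resistance and requires that a determinant is not square integrable. Its authors point out that this can hardly be expected in regulation. The design of \cite{OBRF} requires interval excitation of an overparameterized regressor. The recent algebraic observers of \cite{YOZBP}, for state-affine systems with polynomial outputs, are exact in finite time if a lifted linear system is observable. This condition fails for a ball at rest (Section \ref{sec6}). For the two-coil bearing, an excitation condition is also needed in \cite{ZMBO}.

We show that neither injection nor an exciting motion is needed: the current that holds the ball against gravity is enough. We assume only that the voltage and the state are bounded and that the mean air gap stays away from zero. The resistance is unknown and the other parameters are known. The contributions are as follows.
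\begin{itemize}
\item A sixth-order observer drives the state and resistance errors exponentially to zero from any initial estimate, without prior bounds. The current may change sign. If suitable bounds are known, four states suffice.
\item A finite-dimensional extension reconstructs the state and the resistance exactly after a finite time. We show that no observer can make this time independent of the motion, and that none of the other three device parameters can be unknown.
\item With two start-up pulses and an upper bound on the resistance, a certainty equivalent controller achieves exact regulation. It does so from any prescribed compact subset of the positive-flux domain of attraction of an exponentially stabilizing state feedback.
\end{itemize}

Several of our tools are borrowed. Nested low gains are classical for feedforward chains \cite{TEEL}, and estimates of the size of the state are used to tune observers in \cite{AP}. The last stage minimizes a least-squares cost of the type introduced in \cite{MOR}. It uses monomial lifting and zero initialization as in \cite{YOZBP}, and it refines a globally convergent estimate as in \cite{JF}. The new ingredient is a global error model for the levitated ball that one explicit gain stabilizes for all motions obeying given bounds.

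Section \ref{sec2} states the problem, and Section \ref{sec3} derives the properties of the model that we use. The observer is built in Section \ref{sec4}. Section \ref{sec5} contains the main result and the controller. Section \ref{sec6} gives examples, and Section \ref{sec7} concludes.

\textbf{Notation.} $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the induced norm of a multilinear form. We write $\tilde{(\cdot)}:=\hat{(\cdot)}-(\cdot)$ and set $\sgn(0):=0$. Differential equations hold almost everywhere. The symbol $\kappa$ denotes a positive constant that may change from line to line.

\section{Model and Problem Formulation}
\label{sec2}

We use the same model as \cite{YOSZ}:
\begin{equation}
\label{model}
\begin{aligned}
\dot\lambda&=-Ri+u, & \dot q&=\frac pm,\\
\dot p&=\frac{\lambda^2}{2k}-mg,\qquad & i&=\frac{c-q}{k}\,\lambda .
\end{aligned}
\end{equation}
The state $x:=\col(\lambda,q,p)$ consists of the flux, the position and the momentum, and $c-q>0$ is the air gap. The voltage $u$ and the current $i$ are measured. The constants $R,m,k,c,g$ are positive.

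\medskip
\noindent\textbf{Exact Adaptive Observer Problem.} Given $m,k,c,g$, but not $R$, find a finite-dimensional system driven by $(u,i)$ whose estimates of $x$ and $R$ have errors tending to zero. The observer is not allowed to modify $u$.
\medskip

\begin{assumption}
\label{ass1}
The input $u$ is Lebesgue measurable and bounded. The solution $x$ is bounded and satisfies $q(t)<c$ for all $t\ge0$.
\end{assumption}

\begin{assumption}
\label{ass2}
There are $T_0,\delta_0>0$ such that $\int_t^{t+T_0}(c-q(s))\,ds\ge\delta_0$ for all $t\geq0$.
\end{assumption}

\begin{remark}
The constants in these assumptions need not be known. Assumption \ref{ass2} says that the ball does not cling to the magnet for arbitrarily long periods. It holds at every equilibrium, and it follows from the pointwise gap bound used in \cite{YOSZ}. By Lemma \ref{lem1} it is also equivalent to the PE condition of \cite{YOSZ}. Thus either one of those two hypotheses suffices here.
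\end{remark}

\section{Rectified Model and Excitation by Gravity}
\label{sec3}

The sign of the flux is measured, since it equals the sign of the current. It is therefore enough to estimate $|\lambda|$. Let $\lambda_\star:=\sqrt{2kmg}$ and $t_c:=\sqrt{c/g}$. Define the unknowns
\begin{equation}
\label{scal}
z:=\frac{c-q}{c},\quad v:=-\frac{t_cp}{mc},\quad
\phi:=\frac{|\lambda|}{\lambda_\star},\quad r:=\frac{t_ccR}{k},
\end{equation}
and the measured signals
$$
y:=\frac{k|i|}{c\lambda_\star},\qquad U:=\frac{t_c}{\lambda_\star}\sgn(i)\,u .
$$
From now on time is measured in units of $t_c$. Since $\lambda$ is absolutely continuous, $\frac{d}{dt}|\lambda|=\sgn(\lambda)\dot\lambda$ almost everywhere. Hence $\xi:=\col(z,v,\phi,r)$ satisfies
\begin{equation}
\label{rect}
\dot\xi=f(t,\xi):=\begin{bmatrix}v\\1-\phi^2\\U(t)-r\,y(t)\\0\end{bmatrix},
\qquad y=h(\xi):=z\phi ,
\end{equation}
with $z>0$, $\phi\ge0$ and $r>0$. An estimate $\hat\xi$ gives estimates of $q,p,R$ through \eqref{scal}, and $\hat\lambda:=\lambda_\star\sgn(i)\hat\phi$. These satisfy
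\begin{equation}
\label{back}
|\tilde x|+|\tilde R|\le\kappa|\tilde\xi| .
\end{equation}

We measure the excitation of the current with the filter
\begin{equation}
\label{w}
\dot w=1-yw,\qquad w(0)\ge0 .
\end{equation}

\begin{lemma}
\label{lem1}
Under Assumption \ref{ass1}, Assumption \ref{ass2} holds if and only if $i$ is PE, that is, $\inf_{t\geq 0}\int_t^{t+T}i^2>0$ for some $T$. In that case $w$ is nonnegative and bounded.
\end{lemma}

\begin{proof}
We have $\frac{d}{dt}(zv)=v^2+z-\phi y$, so
$$
(\sup\phi)\int_s^ty\ \ge\ \int_s^tz-2\sup|zv| .
$$
Also $y\le(\sup\phi)z$. Hence the integrals of $z$ over windows of some fixed length have a positive lower bound if and only if the same is true of $y$. By boundedness of $y$ and the Cauchy--Schwarz inequality, $y$ can be replaced by $y^2$. When this property holds, $\exp(-\int_s^ty)$ decays exponentially in $t-s$, uniformly in $s$. Variation of constants gives the claim on $w$.
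\end{proof}

Our error equations will involve the time-varying matrices
\begin{equation}
\label{AC}
A=\begin{bmatrix}0&1&0&0\\0&0&-\beta&0\\0&0&0&-y\\0&0&0&0\end{bmatrix},
\quad C=\begin{bmatrix}\alpha_1&0&\alpha_2&0\end{bmatrix}.
\end{equation}
The coefficients are measurable functions that satisfy, for some $L\ge1$,
\begin{equation}
\label{sector}
0\le\frac yL\le\alpha_1\le L,\quad 0\le\alpha_2\le L,\quad
\frac{2y}{L}\le\beta\le2L .
\end{equation}
Define the gain
\begin{equation}
\label{K}
\begin{gathered}
K(L):=2L\,\col(1,\ \mu_1,\ -\mu_1\mu_2,\ \mu_1\mu_2\mu_3),\\
\mu_1:=\frac1{8L},\quad\mu_2:=\frac{\mu_1}{36L},\quad\mu_3:=\frac{\mu_2}{9L}.
\end{gathered}
\end{equation}
The next lemma, proved in the Appendix, is the key step. It places no restriction on how fast the coefficients vary.

\begin{lemma}
\label{lem2}
Let $L\ge1$ be constant. Suppose that, on an interval $I$, \eqref{sector} holds and $\dot w=1-yw$ has a solution with values in $[0,L]$. Then every solution of $\dot\eta=(A-K(L)C)\eta$ satisfies
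$$
|\eta(t)|\le Me^{-\sigma(t-s)}|\eta(s)|,\qquad s\le t\ \text{ in } I,
$$
where $\sigma:=1/(5184L^4)$ and $M$ depends only on $L$.
\end{lemma}

Because $A$ is strictly triangular, this detectability property implies observability on long windows.

\begin{lemma}
\label{lem3}
Under the hypotheses of Lemma \ref{lem2}, there are $T,\gamma>0$, depending only on $L$, such that every solution of $\dot\eta=A\eta$ satisfies
$$
\int_{t-T}^t(C\eta)^2\ge\gamma|\eta(t)|^2\quad\text{whenever }[t-T,t]\subset I .
$$
\end{lemma}

\begin{proof}
Write $\dot\eta=(A-KC)\eta+KC\eta$. Lemma \ref{lem2} gives
$$
|\eta(t)|\le Me^{-\sigma T}|\eta(t-T)|+M|K|\int_{t-T}^t|C\eta| .
$$
The entries of $A$ are bounded by $2L^2$. Integrating $\dot\eta=A\eta$ backwards, starting from the last row, gives $|\eta(t-T)|\le M'(1+T)^3|\eta(t)|$, where $M'$ depends only on $L$. Choose $T$ with $MM'(1+T)^3e^{-\sigma T}\le\frac12$. The Cauchy--Schwarz inequality gives the claim with $\gamma=1/(4M^2|K|^2T)$.
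\end{proof}

\section{Adaptive Observer Design}
\label{sec4}

The design has three steps. We first assume that a bound $L$ is known, then generate it on-line, and finally make the estimate exact.

\subsection{State and resistance observer}

Consider the fourth-order system
\begin{equation}
\label{obs}
\begin{aligned}
\dot{\hat\xi}&=\begin{bmatrix}\hat v\\1-\bar\phi(2\hat\phi-\bar\phi)\\U-\hat ry\\0\end{bmatrix}
-K(L)\,(\bar\phi\hat z-y),\\
\bar\phi&:=\max\{y/L,\ \min\{\hat\phi,L\}\}.
\end{aligned}
\end{equation}
For bounded $U$, $y$ and $L\geq1$, the right-hand side is locally Lipschitz in $\hat\xi$ and grows at most linearly. Solutions are then unique and do not escape in finite time.

\begin{proposition}
\label{prop1}
Let $L\ge1$ be constant. Suppose that solutions of \eqref{rect} and of $\dot w=1-yw$ satisfy
\begin{equation}
\label{bounds}
z\le L,\qquad\phi\le L,\qquad 0\le w\le L
\end{equation}
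on an interval $I$. Then every solution of \eqref{obs} satisfies
$$
|\tilde\xi(t)|\le Me^{-\sigma(t-s)}|\tilde\xi(s)|,\qquad s\le t\ \text{ in } I,
$$
with $M,\sigma$ as in Lemma \ref{lem2}.
\end{proposition}

\begin{proof}
Fix $t\in I$. By \eqref{bounds}, $\phi\in[y/L,L]$. Let $\Pi$ be the projection of $\rea$ onto this interval, so that $\Pi(\hat\phi)=\bar\phi$ and $\Pi(\phi)=\phi$.

The function $a\mapsto\Pi(a)(2a-\Pi(a))$ is $C^1$ with derivative $2\Pi(a)$, and its value at $\phi$ is $\phi^2$. Therefore
$$
\bar\phi(2\hat\phi-\bar\phi)-\phi^2=\beta\tilde\phi,\qquad
\beta:=2\int_0^1\Pi(\phi+\theta\tilde\phi)\,d\theta .
$$
Since $\Pi$ is nondecreasing and $1$-Lipschitz,
$$
\bar\phi\hat z-y=\bar\phi\tilde z+z(\bar\phi-\phi)=\alpha_1\tilde z+\alpha_2\tilde\phi,
$$
with $\alpha_1=\bar\phi$ and $0\le\alpha_2\le z$. Subtracting \eqref{rect} from \eqref{obs} gives the exact equation
\begin{equation}
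\label{err}
\dot{\tilde\xi}=(A-K(L)C)\tilde\xi ,
\end{equation}
whose coefficients satisfy \eqref{sector}. Lemma \ref{lem2} applies.
\end{proof}

\begin{remark}
\label{remnoise}
This observer tolerates measurement errors. Let Assumption \ref{ass1} and \eqref{bounds} hold on $[0,\infty)$, and feed \eqref{obs} with $y+n$ and $U+d$, where $|n|\le1$. Then \eqref{err} acquires a term bounded by $\kappa(|d|+|n|+|n||\tilde\xi|)$. If $\sup|n|\le\sigma/(2M\kappa)$, Gronwall's inequality bounds $\limsup|\tilde\xi|$ by a constant times $\sup|n|+\sup|d|$. A wrong reading of $\sgn(i)$ counts as part of $d$. It can occur only when $|i|$ is within the noise level.
\end{remark}

\subsection{On-line selection of the gain}

The bounds \eqref{bounds} involve unmeasured variables, but force balance lets us infer them from measured ones. We let $L$ in \eqref{obs} evolve according to
\begin{equation}
\label{L}
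\begin{aligned}
\dot L&=\max\{0,\ 5\rho-L\},\qquad L(0)\ge1,\\
\rho&:=\max\{1,\ y,\ w,\ |U|\}.
\end{aligned}
\end{equation}

\begin{proposition}
\label{prop2}
Under Assumptions \ref{ass1} and \ref{ass2}, every solution of the sixth-order observer \eqref{w}, \eqref{obs}, \eqref{L} is bounded, and $\tilde\xi(t)\to0$ exponentially. Moreover, $L(t)$ is nondecreasing with a finite limit $L_\infty$, and \eqref{bounds} holds with $L=L(t)$ for all $t$ after some time $t_1$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem1}, $\rho$ is bounded. Hence $L$ is nondecreasing and bounded. Put $B:=L_\infty/5$. From $\dot L\ge5\max\{0,\rho-B\}$ we get
$$
\int_0^\infty\max\{0,\rho-B\}\,dt<\infty .
$$
It follows that $B\ge1$ and $\limsup_{t\to\infty}\int_{t-2}^t|U|\le2B$. The signals $y$ and $w$ are Lipschitz in time, so Barbalat's lemma gives $\limsup y\le B$ and $\limsup w\le B$.

\emph{Bound on the gap.} For large $t$ we have $y\le3B/2$, and then
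$$
z\ge2B\quad\Longrightarrow\quad\ddot z=1-\frac{y^2}{z^2}\ge\frac7{16}.
$$
If $z\ge2B$ and $v\ge0$ at such a time, then $z\to\infty$, contrary to Assumption \ref{ass1}. So for large $t$ the level $2B$ cannot be reached from below. Nor can $z\geq 2B$ hold forever, since $\ddot z\ge7/16$ would again make $z$ unbounded. Hence $z<2B$ for all large $t$.

\emph{Bound on the flux.} Integrating $\phi^2=1-\ddot z$ by parts gives, for large $t$,
$$
\begin{aligned}
&\int_{-1}^1(1-|s|)\,\phi^2(t-1+s)\,ds\\
&\qquad=1-z(t)+2z(t-1)-z(t-2)\le1+4B .
\end{aligned}
$$
The weight has integral one, so $\phi\le\sqrt{1+4B}\le\sqrt5B$ somewhere in $[t-2,t]$. Since $ry\ge0$, we have $\dot\phi\le|U|$. Thus $\limsup\phi\le(\sqrt5+2)B<5B$.

\emph{Convergence.} Since $L(t)\to5B$, there is $t_1$ such that \eqref{bounds} holds with $L=L(t)$ for $t\ge t_1$. The derivation of \eqref{err} is pointwise in time, so it is valid for $t\geq t_1$. Its coefficients satisfy \eqref{sector} with $L(t)$, and hence with the larger constant $L_\infty$. Write it as
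$$
\dot{\tilde\xi}=(A-K(L_\infty)C)\tilde\xi+[K(L_\infty)-K(L(t))]C\tilde\xi .
$$
Lemma \ref{lem2}, with $L=L_\infty$, applies to the first matrix. The second tends to zero, so its norm is eventually below $\sigma/(2M)$. Gronwall's inequality gives $|\tilde\xi(t)|\le\kappa e^{-\sigma t/2}$.
\end{proof}

\subsection{Exact reconstruction in finite time}

Let $\mathcal P$ be the space of polynomials in $\zeta\in\rea^4$ spanned by the monomials
$$
\zeta_1^{n_1}\zeta_2^{n_2}\zeta_3^{n_3}\zeta_4^{n_4},\qquad 2n_1+2n_2+n_3+n_4\le6 .
$$
It has dimension $80$ and contains $(h(\zeta)-y)^2$. The operator
$$
f\cdot\nabla=\zeta_2\partial_1+(1-\zeta_3^2)\partial_2+(U-y\zeta_4)\partial_3
$$
does not raise the weighted degree, so it maps $\mathcal P$ into itself. Consequently,
\begin{equation}
\label{J}
\partial_tJ=-J-f\cdot\nabla J+(h(\zeta)-y)^2,\qquad J(0,\cdot)=0,
\end{equation}
is a linear ordinary differential equation for the coefficients of $J(t,\cdot)\in\mathcal P$. It involves only $U$ and $y$.

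Let $\nu$ be the positive part of the smallest eigenvalue of the Hessian $D^2J(t,\hat\xi)$, where $D$ acts on $\zeta$. Define
\begin{equation}
\label{out}
\begin{aligned}
b&:=1+\sum_{n=3}^6\|D^nJ(t,\hat\xi)\|,\qquad\delta:=\min\Big\{1,\frac{\nu}{2b}\Big\},\\
\check\xi&:=\operatorname*{arg\,min}_{|\zeta-\hat\xi|\le\delta}J(t,\zeta).
\end{aligned}
\end{equation}
If $\nu=0$, then $\check\xi=\hat\xi$. Otherwise Taylor's formula shows that, on the ball, $D^2J$ differs from its value at the centre by at most $b\delta\le\nu/2$. The minimization is then strongly convex, so $\check\xi$ is always uniquely defined.

\begin{proposition}
\label{prop3}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and let $\hat\xi$ be generated as in Proposition \ref{prop2}. Then the coefficients of $J$ are bounded, and there is $t_\star<\infty$ such that $\check\xi(t)=\xi(t)$ for all $t\ge t_\star$.
\end{proposition}

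\begin{proof}
Let $X(s;t,\zeta)$ solve $\partial_sX=f(s,X)$ with $X(t;t,\zeta)=\zeta$. Integrating \eqref{J} along this solution gives
\begin{equation}
\label{Jint}
J(t,\zeta)=\int_0^te^{s-t}\big[h(X(s;t,\zeta))-y(s)\big]^2ds .
\end{equation}
Successive integration of the rows of $f$ shows that $X$ is polynomial in $\zeta$, with coefficients bounded by $\kappa(1+t-s)^4$. The coefficients of $J$ are therefore bounded.

Clearly $J\ge0$. At $\zeta=\xi(t)$ the bracket in \eqref{Jint} vanishes for all $s$. Hence $J(t,\xi(t))=0$ and, for every $\eta_0\in\rea^4$,
$$
\eta_0^\top D^2J(t,\xi(t))\,\eta_0=2\int_0^te^{s-t}\big(C(s)\eta(s)\big)^2ds .
$$
Here $\dot\eta=A\eta$ and $\eta(t)=\eta_0$, and $A,C$ are the Jacobians of $f,h$ along $\xi$. They have the form \eqref{AC} with $\beta=2\phi$, $\alpha_1=\phi$ and $\alpha_2=z$. By Proposition \ref{prop2}, the hypotheses of Lemma \ref{lem3} hold on $[t_1,\infty)$ with $L=L_\infty$. So for $t\ge t_1+T$ the smallest eigenvalue of $D^2J(t,\xi(t))$ is at least $2\gamma e^{-T}$.

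Now $\xi$ and the coefficients of $J$ are bounded, and $\tilde\xi\to0$. Hence $b$ is bounded and $\liminf\nu>0$, so $\liminf\delta>0$. For all large $t$ the ball in \eqref{out} therefore contains $\xi(t)$. This point is a zero of the nonnegative function $J(t,\cdot)$, so it is the unique minimizer.
\end{proof}

\section{Adaptive Observer and Sensorless Controller}
\label{sec5}

We can now state the main result, which strengthens \cite[Proposition 5]{YOSZ}.

\begin{proposition}
\label{prop4}
Consider \eqref{model} with $m,k,c,g$ known and $R>0$ unknown, and any motion satisfying Assumptions \ref{ass1} and \ref{ass2}. Let $\hat\xi(0)\in\rea^4$, $w(0)\ge0$ and $L(0)\ge1$ be arbitrary.
\begin{enumerate}
\item[(i)] The sixth-order observer \eqref{w}, \eqref{obs}, \eqref{L} has bounded state, and there are $\kappa,\sigma_0>0$ such that
$$
|\hat x(t)-x(t)|+|\hat R(t)-R|\le\kappa e^{-\sigma_0t},\quad t\geq 0 .
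$$
\item[(ii)] Its extension by \eqref{J}, \eqref{out}, of total order $86$, has bounded state. There is $t_\star<\infty$ such that the estimates obtained from $\check\xi$ satisfy
$$
\check x(t)=x(t),\quad\check R(t)=R,\qquad t\ge t_\star .
$$
\end{enumerate}
The constants $\kappa,\sigma_0,t_\star$ depend on the motion and on the initial conditions. The observers do not.
\end{proposition}

\begin{proof}
Combine Propositions \ref{prop2} and \ref{prop3} with \eqref{back}.
\end{proof}

In closed loop the two assumptions have to be proved. Consider a state feedback
\begin{equation}
\label{sf}
u=Ri+\psi(x),\qquad\psi\in C^1(\rea^3),
\end{equation}
that makes $x_\star:=\col(\lambda_\star,q_\star,0)$, with $q_\star<c$, a locally exponentially stable equilibrium. Let $\mathcal A$ be the set of initial states whose trajectories under \eqref{sf} stay in $\{\lambda>0,\ q<c\}$ and converge to $x_\star$. This set does not depend on $R$.

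An example is the passivity-based law of \cite{IDA} used in \cite{YOSZ},
$$
\psi(x)=-K_p\Big(\frac{\lambda-\lambda_\star}{\alpha}+q-q_\star\Big)-\Big(\frac\alpha m+K_p\Big)p .
$$
In physical time its linearized closed loop has the characteristic polynomial
$$
s^3+\frac{K_p}{\alpha}s^2+\frac{\lambda_\star}{k}\Big(\frac\alpha m+K_p\Big)s+\frac{\lambda_\star K_p}{km},
$$
which is Hurwitz for all $K_p,\alpha>0$.

To keep the ball from being lost during the observer transient, we use a short start-up phase. Let $0<\tau<\frac12$. On $[0,3\tau]$ apply $U=1$ during the two intervals $[n\tau,n\tau+\tau^2]$, $n=1,2$, and $U=0$ otherwise. As in current-slope methods \cite{GLU}, the jump of $\dot y$ reveals the gap. Compute
$$
z_n:=\frac{y(n\tau+\tau^2)-2y(n\tau)+y(n\tau-\tau^2)}{\tau^2}
$$
and $\phi_n:=y(n\tau)/z_n$, and set
\begin{equation}
\label{init}
\hat\xi(3\tau):=\col\Big(z_2,\ \frac{z_2-z_1}{\tau},\ \phi_2,\ \frac{\phi_1-\phi_2}{\tau\,y(2\tau)}\Big).
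\end{equation}
For $t\ge3\tau$ run the fourth-order observer \eqref{obs} with constant $L$, and apply
\begin{equation}
\label{ce}
u=\hat Ri+\psi(\hat x).
\end{equation}

\begin{proposition}
\label{prop5}
For every compact $\mathcal X_0\subset\mathcal A$ and every $\bar R>0$ there are $L\ge1$ and $\tau>0$ with the following property. For all $x(0)\in\mathcal X_0$ and $R\in(0,\bar R]$, the controller above keeps $q(t)<c$ for all $t\ge0$, and $x(t)\to x_\star$ and $\hat R(t)\to R$ exponentially.
\end{proposition}

\begin{proof}
By the converse Lyapunov theorem \cite[Theorem 4.17]{KHA}, there is a smooth function $V$ on $\mathcal A$, positive definite about $x_\star$, whose sublevel sets are compact and whose derivative under \eqref{sf} is negative definite. Choose $a$ with $V<a$ on $\mathcal X_0$, and put $\mathcal N:=\{V\le a\}$. Choose $L\geq1$ such that $z$, $\phi$ and $1/y$ are at most $L$ on $\mathcal N$. All estimates below are uniform in $x(0)\in\mathcal X_0$ and $R\le\bar R$.

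During start-up the state moves by $\calo(\tau)$, so $V<a$ on $[0,3\tau]$ if $\tau$ is small. On this interval $\dot y=zU+G$, where $G:=v\phi-rzy$ has a Lipschitz constant in time that is independent of $\tau$. Thus
$$
\begin{aligned}
\tau^2z_n&=\int_{n\tau}^{n\tau+\tau^2}\big[z(s)+G(s)-G(s-\tau^2)\big]ds\\
&=\tau^2z(n\tau)+\calo(\tau^4).
\end{aligned}
$$
Since $z$ is bounded away from zero on $\mathcal N$, we get $\phi_n=\phi(n\tau)+\calo(\tau^2)$. Moreover,
$$
\phi(\tau)-\phi(2\tau)=r\int_\tau^{2\tau}y-\tau^2=r\tau y(2\tau)+\calo(\tau^2).
$$
Therefore \eqref{init} gives $\tilde\xi(3\tau)=\calo(\tau)$.

While $x\in\mathcal N$ we have $y\ge1/L$, so the solution of $\dot w=1-yw$ with $w(3\tau)=0$ stays in $[0,L]$. Proposition \ref{prop1} then gives $|\tilde\xi(t)|\le\kappa\tau e^{-\sigma(t-3\tau)}$. The difference between \eqref{ce} and \eqref{sf} obeys a bound of the same form. For small $\tau$ this implies $\dot V<0$ whenever $V=a$. Hence $x$ never leaves $\mathcal N$, and these bounds hold for all $t\ge3\tau$.

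The perturbation of $\dot V$ tends to zero, so $V\to0$ and $x\to x_\star$. Finally, the Jacobian of the state-feedback loop at $x_\star$ is Hurwitz and the perturbation decays exponentially. The convergence of $x$ is therefore exponential.
\end{proof}

\section{Examples}
\label{sec6}

\subsection{The ball at rest}

Every equilibrium satisfies Assumptions \ref{ass1} and \ref{ass2}, so Proposition \ref{prop4} recovers the state and the resistance from constant measurements. Monomial lifting alone does not, even if $R$ is known. Indeed, when $U-ry\equiv0$ the output $z\phi$ belongs to the closed subsystem
$$
\tfrac d{dt}(z\phi)=v\phi,\quad\tfrac d{dt}(v\phi)=\phi-\phi^3,\quad\dot\phi=\tfrac d{dt}\phi^3=0 .
$$
If the monomials are treated as independent coordinates, then $z$ has no effect on the output, and the lifted system is unobservable.

\subsection{The settling time must depend on the motion}

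For $\phi\equiv3/7$ and for $\phi\equiv5/7$, take
$$
z(t)=\tfrac12(1-\phi^2)(1+t^2).
$$
Both motions solve \eqref{rect} with the same $r$, the same output $y=\frac{60}{343}(1+t^2)$ and the same input $U=ry$.

After any time $T$, each can be brought to rest with a bounded input. Ramp $\phi$ up to $1$, and then add to it a smooth nonnegative bump for which $\int(\phi^2-1)$ equals the velocity $v$ reached at the end of the ramp. The two resulting motions satisfy Assumptions \ref{ass1} and \ref{ass2}. On $[0,T]$ they have the same measurements and different states. Hence no observer can achieve Proposition \ref{prop4}(ii) with $t_\star$ independent of the motion.

\subsection{The other parameters must be known}

At an equilibrium with positive flux, $u=Ri$ and
$$
i=\sqrt{2mg/k}\;(c-q).
$$
A change in any one of $m$, $k$ or $c$ can be offset by a change in $q$ without altering $u$ or $i$. So Proposition \ref{prop4} cannot be extended to the case where one of these three parameters is also unknown.

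\section{Concluding Remarks}
\label{sec7}

For bounded motions of the levitated ball with bounded voltage and a mean air gap bounded away from zero, current and voltage determine the state and the resistance exactly. A finite-dimensional observer computes them without acting on the plant. Three limitations remain.
\begin{itemize}
\item The gains \eqref{K} come from a worst-case analysis, and the guaranteed rate is small. We have not carried out simulations or experiments, and we make no claim about transient performance relative to injection methods.
\item Measurement errors are analyzed only for the fixed-gain observer (Remark \ref{remnoise}). The start-up rule \eqref{init} uses finite differences and will amplify noise when $\tau$ is small.
\item The design relies on the force law in \eqref{model}. Its extension to magnetic saturation and leakage flux is left open.
\end{itemize}

\appendix
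\section*{Proof of Lemma \ref{lem2}}

Introduce the coordinates
$$
\begin{aligned}
s_1&:=\eta_1, & s_2&:=\eta_2-\mu_1\eta_1,\\
s_3&:=\eta_3+\mu_2\eta_2,\qquad & s_4&:=\eta_4+\mu_3\eta_3 .
\end{aligned}
$$
By \eqref{K}, the output injection cancels in the last three:
$$
\begin{aligned}
\dot s_1&=-2L\alpha_1\eta_1+\eta_2-2L\alpha_2\eta_3,\\
\dot s_2&=-\mu_1\eta_2-\beta\eta_3,\\
\dot s_3&=-\mu_2\beta\eta_3-y\eta_4,\\
\dot s_4&=-\mu_3y\eta_4 .
\end{aligned}
$$
Define the weights
$$
a_1:=2(1+w),\quad a_2:=1,\quad a_3:=3\mu_2,\quad a_4:=3\mu_3a_3,
$$
and let $N:=\max_n|s_n|/a_n$. Since $2\le a_1\le4L$, the quantities $N$ and $|\eta|$ are equivalent, with constants depending only on $L$.

We have $\mu_1a_1\le\frac12$. Taking $n=2,3,4$ in turn, we obtain
\begin{equation}
\label{box}
|\eta_n-s_n|\le\tfrac12a_nN,\qquad|\eta_n|\le\tfrac32a_nN .
\end{equation}
We claim that, almost everywhere,
\begin{equation}
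\label{dN}
\dot N\le-\tfrac12\mu_3\,y\,N .
\end{equation}
We may assume that $\eta$ is not the zero solution, so $N>0$. The function $N$ is locally absolutely continuous. At almost every time, $\dot N$ equals the derivative of $|s_n|/a_n$ for any index $n$ attaining the maximum. Replacing $\eta$ by $-\eta$ if necessary, assume $s_n=a_nN$ at that time. If $n\geq2$, then \eqref{box} gives $\eta_n\ge\frac12a_nN$. We treat the four cases using \eqref{sector} and \eqref{box}.

\emph{Case $n=1$.} Since $3L^2a_3=1/32$,
$$
\dot s_1\le\big(-2ya_1+\tfrac32+3L^2a_3\big)N\le(2-2ya_1)N .
$$
Also $\dot a_1=2-2yw\ge2-ya_1$. Hence $a_1\dot N=\dot s_1-\dot a_1N\le-ya_1N$, that is, $\dot N\le -yN$.

\emph{Case $n=2$.} Since $3La_3=\mu_1/4$,
$$
\dot N\le\big(-\tfrac12\mu_1+3La_3\big)N=-\tfrac14\mu_1N=-81L^2\mu_3N .
$$
This implies \eqref{dN}, because $y\le L^2$ by \eqref{sector}.

\emph{Case $n=3$.} Since $\mu_2/L=9\mu_3$,
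$$
\dot N\le\Big(-\frac{\mu_2}{L}+\frac{3a_4}{2a_3}\Big)yN=-\tfrac92\mu_3yN .
$$

\emph{Case $n=4$.} Here $\dot N=-\mu_3y\eta_4/a_4\le-\frac12\mu_3yN$.

This proves \eqref{dN}. Finally, $0\le w\le L$ and $yw=1-\dot w$ give
$$
\int_s^ty\ge\frac1L\int_s^t(1-\dot w)\ge\frac{t-s}{L}-1 .
$$
Integrating \eqref{dN} yields $N(t)\le e^{\mu_3/2}e^{-\sigma(t-s)}N(s)$, with $\sigma=\mu_3/(2L)=1/(5184L^4)$. The equivalence of $N$ and $|\eta|$ finishes the proof.

\begin{thebibliography}{99}

\bibitem{VB} D. Vischer and H. Bleuler, ``Self-sensing active magnetic levitation,'' \emph{IEEE Trans. Magnetics}, vol. 29, pp. 1276--1281, 1993.

\bibitem{COM} P. Combes, A. K. Jebai, F. Malrait, P. Martin and P. Rouchon, ``Adding virtual measurements by signal injection,'' \emph{American Control Conf.}, 2016; arXiv:1510.00338.

\bibitem{YOSZ} B. Yi, R. Ortega, H. Siguerdidjane and W. Zhang, ``An adaptive observer for sensorless control of the levitated ball using signal injection,'' arXiv:1804.02697, 2018.

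\bibitem{YOSMZ} B. Yi, R. Ortega, H. Siguerdidjane, J. E. Machado and W. Zhang, ``On generation of virtual outputs via signal injection: Application to observer design for electromechanical systems,'' arXiv:1807.10178, 2018.

\bibitem{SUR} D. Surroop, P. Combes, P. Martin and P. Rouchon, ``Third-order virtual measurements with signal injection,'' \emph{IEEE Conf. Decision and Control}, 2019.

\bibitem{BPOV} A. Bobtsov, A. Pyrkin, R. Ortega and A. Vedyakov, ``State observers for sensorless control of magnetic levitation systems,'' arXiv:1711.02733, 2017.

\bibitem{OBRF} R. Ortega, A. Bobtsov, J. G. Romero and L. Fang, ``Immersion of general nonlinear systems into state-affine ones for the design of generalized parameter estimation-based observers: A simple algebraic procedure,'' arXiv:2411.10965, 2024.

\bibitem{YOZBP} B. Yi, R. Ortega, O. Zarina, A. Bobtsov and A. Pyrkin, ``Two new algebraic observers for non-uniformly observable state-affine systems,'' arXiv:2612.43248.

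\bibitem{ZMBO} O. Zarina, N. Martyukhova, A. Bobtsov and R. Ortega, ``An algebraic state observer for a self-sensing active magnetic bearing system,'' arXiv:2606.10157, 2026.

\bibitem{TEEL} A. R. Teel, ``Global stabilization and restricted tracking for multiple integrators with bounded controls,'' \emph{Systems \& Control Letters}, vol. 18, pp. 165--171, 1992.

\bibitem{AP} A. Astolfi and L. Praly, ``Global complete observability and output-to-state stability imply the existence of a globally convergent observer,'' \emph{Math. Control Signals Systems}, vol. 18, 2006.

\bibitem{MOR} R. E. Mortensen, ``Maximum-likelihood recursive nonlinear filtering,'' \emph{J. Optimization Theory and Applications}, vol. 2, pp. 386--394, 1968.

\bibitem{JF} T. A. Johansen and T. I. Fossen, ``The eXogenous Kalman filter (XKF),'' \emph{Int. J. Control}, vol. 90, pp. 161--167, 2017.

\bibitem{IDA} R. Ortega, A. J. van der Schaft, I. Mareels and B. Maschke, ``Putting energy back in control,'' \emph{IEEE Control Systems Magazine}, vol. 21, no. 2, pp. 18--33, 2001.

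\bibitem{GLU} T. Gl\"uck, W. Kemmetm\"uller, C. Tump and A. Kugi, ``A novel robust position estimator for self-sensing magnetic levitation systems based on least squares identification,'' \emph{Control Engineering Practice}, vol. 19, pp. 146--157, 2011.

\bibitem{KHA} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed., Prentice Hall, 2002.

\end{thebibliography}

\end{document}
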